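# Extending $\mathcal{DLR}^\pm$ with Links from Objectified Tuples to their Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The description logic $\mathcal{DLR}^\pm$ of Artale and Franconi can turn a tuple into an object, but it has no relation leading from that object to the components of the tuple. We determine over which multitrees of projection signatures such links can be added. Fix a multitree with at least one binary signature, and allow links for global objectification. Satisfiability is then undecidable if some signature contains two disjoint non-unary signatures, and ExpTime-complete otherwise. When a multitree of the second kind is part of the input, the problem is 2ExpTime-complete. If links are also allowed for local objectification, and an object may be both a local and a global identifier, a single binary relation gives undecidability. None of the lower bounds uses cardinality constraints.

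## 1 Introduction

This paper asks how far objectification can be strengthened in $\mathcal{DLR}^\pm$, the ExpTime-complete $n$-ary description logic introduced in [1] and developed in [2]. The mapping of $\mathcal{DLR}^\pm$ to $\mathcal{ALCQI}$ contains a role chain from the identifier of a tuple to each of its components, but a knowledge base cannot mention these chains. We make them available as binary relations, called *links*. They correspond to the link fact types of ORM [11] and to the roles of a reified UML association [6]. For example:

- a link can be compared with an ordinary relation. To say that every enrolment is signed by its own student, we write
$$\lambda_{\texttt{form},\texttt{signer}}[\texttt{student}]\,\texttt{Enrolment}\sqsubseteq\texttt{Signed};$$
- two links can be compared with each other. To say that the invoice of an order refers back to that order, we write
$$\lambda_{V,W}[\texttt{invoice}]\,\texttt{Order}\sqsubseteq\lambda_{W,V}[\texttt{order}]\,\texttt{Invoice}.$$

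We show that the multitree condition of [1] then no longer ensures decidability. Among multitrees with a binary signature, links for global objectification are decidable exactly over those in which the non-unary projections of each relation form a chain. Even there, reasoning is 2ExpTime-complete for unbounded arity, so no polynomial-time mapping to $\mathcal{ALCQI}$ exists. For bounded arity it remains ExpTime-complete. All results concern TBoxes and unrestricted models, with cardinalities on projections read as in [2].

Functional dependencies are a known source of undecidability in $\mathcal{DLR}$ [8], but our reductions use no such axioms. The closest analysis of forced cycles is by Amarilli and Benedikt [3]. They show that frontier-one rules destroy the decidability of two-variable guarded constraints with counting, while rules with non-looping heads preserve it. The links of a binary tuple form a triangle with that tuple, so even our decidable cases force loops of the kind they exclude. The count in Lemma 2 is inspired by the study of complexes with few triangles per vertex in [5]. Tilings, configuration trees, universal covers and tree automata are standard tools; see [7, 10, 12, 16].

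## 2 Syntax of the Description Logic $\mathcal{DLR}^\pm_\lambda$

We assume that every attribute has been replaced by its canonical representative, so that the renaming schema of [1] can be omitted. The supply of attributes is countably infinite. Each relation $R$ has a finite *signature* $\tau(R)$ of at least two attributes. Concepts and relations are given by

$$
\begin{aligned}
C&\to \top\mid\bot\mid CN\mid\neg C\mid C_1\sqcap C_2\mid C_1\sqcup C_2\mid \exists^{\ge q}[U]R\mid \circledcirc R\mid \odot RN,\\
R&\to RN\mid R_1\setminus R_2\mid R_1\sqcap R_2\mid R_1\sqcup R_2\mid\sigma_{U:C}R\mid\exists^{\ge q}[B]R\mid\lambda_{V,W}[U]R .
\end{aligned}
$$

Here $q\ge1$ is written in binary, $U\in\tau(R)$, $B\subsetneq\tau(R)$ with $|B|\ge2$, and $V\neq W$. The projection $\exists^{\ge q}[B]R$ has signature $B$. The *link* $\lambda_{V,W}[U]R$, which is the only new constructor, has signature $\{V,W\}$. The other relation constructors take arguments of one signature and preserve it.

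We write $\exists$ for $\exists^{\geq1}$. As in [2], $\exists^{\le q}[U]R$ means $\neg\exists^{\ge q+1}[U]R$, and $\exists^{\le q}[B]R$ means $\exists[B]R\setminus\exists^{\ge q+1}[B]R$.

A *knowledge base* is a finite set of inclusions between concepts, or between relations of equal signature. Let $\mathscr T$ be a finite family of nonempty finite sets of attributes, containing the singleton of each of its attributes. A knowledge base is *over* $\mathscr T$ if the signatures of all its relation expressions belong to $\mathscr T$. The family is a *multitree* if any two members contained in a common member are nested or disjoint; this is equivalent to the definition in [1]. A $\mathcal{DLR}^\pm_\lambda$ knowledge base is a knowledge base over a given multitree.

## 3 Semantics

A *tuple* over a domain $\Delta$ is a function $t$ from a signature to $\Delta$. We write $t[U]$ for a value and $t[B]$ for a restriction. An interpretation $\mathcal I$ assigns a subset of $\Delta$ to each concept name, and a set of tuples of the right signature to each relation name. It also provides injections $\imath$ (global objectification) and $\ell_{RN}$ (local objectification) from the set of all tuples to $\Delta$. As in [1], their ranges are not required to be disjoint.

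The Boolean constructors and the inclusions have their usual meaning, and

$$
\begin{aligned}
(\sigma_{U:C}R)^{\mathcal I}&=\{t\in R^{\mathcal I}\mid t[U]\in C^{\mathcal I}\},\\
(\exists^{\ge q}[B]R)^{\mathcal I}&=\{r\mid t[B]=r\text{ for at least }q\text{ tuples }t\in R^{\mathcal I}\},\\
(\circledcirc R)^{\mathcal I}&=\imath(R^{\mathcal I}),\qquad(\odot RN)^{\mathcal I}=\ell_{RN}(RN^{\mathcal I}),\\
(\lambda_{V,W}[U]R)^{\mathcal I}&=\{\langle V:\imath(t),\,W:t[U]\rangle\mid t\in R^{\mathcal I}\}.
\end{aligned}
$$

The second line, with $U$ in place of $B$, also defines $\exists^{\ge q}[U]R$.

Given a binary signature $\{V,W\}$, we write $\mathrm{inv}(R.U,\,S.U')$ for the axiom $\lambda_{V,W}[U]R\sqsubseteq\lambda_{W,V}[U']S$. It says that for every $t\in R^{\mathcal I}$ there is a $t'\in S^{\mathcal I}$ with $t[U]=\imath(t')$ and $t'[U']=\imath(t)$.

*Satisfiability* asks whether a concept $C$ is nonempty in some model of a knowledge base. We count $C$ as part of the knowledge base. If $\{V,W\}\in\mathscr T$, this is equivalent to knowledge base satisfiability: add $\top\sqsubseteq\exists[V]\sigma_{W:C}P$ with $P$ fresh.

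A knowledge base is *normal* if it meets two conditions:

1. $C$ is a name, and each axiom is an inclusion between names or defines a name by one constructor applied to names.
2. For each non-singleton $A\in\mathscr T$, the axioms force a name $\mathit{Act}_A$ to contain all named relations of signature $A$ and the projections on $A$ of all $\mathit{Act}_{A'}$ with $A'\supsetneq A$.

Introducing fresh names gives an equisatisfiable normal knowledge base of polynomial size. The tuples in the relations $\mathit{Act}_A$ are called *active*. A *partial model* is defined like a model with $C^{\mathcal I}\ne\emptyset$, except that $\imath$ is defined exactly on the active tuples, $\ell_{RN}$ is defined exactly on $RN^{\mathcal I}$, and none of these injections is onto $\Delta$.

**Proposition 1.** *The concept $C$ is satisfiable with respect to a normal knowledge base iff there is a countable partial model.*

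*Proof.* Restrict the injections of a model. They are no longer onto, because tuples with an unused attribute are not active. Partial models are first-order definable, so there is a countable one.

Conversely, the disjoint union of $\omega$ copies of a countable partial model is again a partial model. In it each injection misses infinitely many elements, so it extends to all tuples. The extension changes the value of no expression in the knowledge base. ∎

## 4 The Linear Fragment of $\mathcal{DLR}^\pm_\lambda$

The *children* of a non-singleton $A\in\mathscr T$ are the maximal members properly contained in $A$. In a multitree they partition $A$, and for each member $B\subseteq A$ there is a unique path from $A$ to $B$ through children.

A *fork* is a member with two non-singleton children. A multitree has a fork iff some member contains two disjoint non-singleton members. In a fork-free multitree, therefore, the non-singleton members contained in any given member form a chain.

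A non-singleton child $B$ of $A$ is *principal* if the step from $A$ to $B$ lies on the path from $\tau(R)$ to $\{U\}$ for some link $\lambda_{V,W}[U]R$ of the knowledge base. The knowledge base is *linear* if every member has at most one principal child. Normalisation preserves linearity.

For example, let $\tau(R)$ have children $\{U_1,U_2\}$ and $\{U_3,U_4\}$. A linear knowledge base may contain links from $R$ to both $U_1$ and $U_2$, but not to both $U_1$ and $U_3$. All $\mathcal{DLR}^\pm$ knowledge bases are linear, as are all knowledge bases over a fork-free multitree.

## 5 Mapping Tiling Problems to $\mathcal{DLR}^\pm_\lambda$

A tiling system consists of a finite set $D$ of tiles and relations $\mathit{Hor},\mathit{Ver}\subseteq D^2$. It is undecidable whether a system tiles $\mathbb Z^2$ [7], and by compactness it does so iff it tiles $\mathbb N^2$.

Let $A$ be a fork with non-singleton children $B$ and $B'$, and let $\{V,W\}\in\mathscr T$. A grid point will be the identifier of a tuple that holds its four neighbours. The point shares one projection with the point to its north-east, and the other with the point to its south-west.

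Indices $k$ range over $\mathbb Z_4$. Put $B_0=B_1=B$ and $B_2=B_3=B'$, and choose distinct $X_k,Y_k\in B_k$ depending only on $B_k$. We use relation names $R_k$ of signature $A$, concept names $T_d$ for $d\in D$, and the axioms

$$\exists[B_k]R_k\sqsubseteq\exists[B_k]R_{k+2},\tag{1}$$

$$\mathrm{inv}(R_{k+2}.X_k,\;R_{k+1}.Y_{k+1}),\qquad\mathrm{inv}(R_{k+2}.Y_k,\;R_{k+1}.X_{k+1}),\tag{2}$$

$$\circledcirc R_k\sqsubseteq\textstyle\bigsqcup_{d}T_d,\qquad T_d\sqcap\circledcirc\sigma_{X_k:T_{d'}}R_k\sqsubseteq\bot,\qquad T_d\sqcap\circledcirc\sigma_{Y_k:T_{d''}}R_k\sqsubseteq\bot,\tag{3}$$

where $(d,d')$ ranges over the complement of $\mathit{Hor}$ and $(d,d'')$ over the complement of $\mathit{Ver}$.

**Theorem 1.** *Over every multitree with a fork and a binary member, satisfiability in $\mathcal{DLR}^\pm_\lambda$ is undecidable, even without cardinality constraints.*

*Proof.* We show that $\circledcirc R_0$ is satisfiable iff a tiling exists.

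($\Rightarrow$) For $t\in R_k^{\mathcal I}$, put $r_k(\imath(t))=t[X_k]$ and $u_k(\imath(t))=t[Y_k]$. These maps are well defined because $\imath$ is injective. By (1), some $t'\in R_{k+2}^{\mathcal I}$ agrees with $t$ on $X_k$ and $Y_k$. Applying (2) to $t'$ shows that both values lie in $(\circledcirc R_{k+1})^{\mathcal I}$, and that
$$u_{k+1}(r_k(\imath(t)))=\imath(t')=r_{k+1}(u_k(\imath(t))).$$
Starting in $(\circledcirc R_0)^{\mathcal I}$, the element reached by $i$ steps $r$ and $j$ steps $u$ is therefore independent of their order. Give $(i,j)$ any tile $d$ such that this element is in $T_d^{\mathcal I}$. By (3), this tiles $\mathbb N^2$.

($\Leftarrow$) Let $\Delta$ consist of $\mathbb Z^2$ and a countably infinite set of spare elements. For $i+j\equiv k\pmod 4$, put into $R_k$ the tuple $t_{ij}$ with
$$X_k:(i+1,j),\quad Y_k:(i,j+1),\quad X_{k+2}:(i,j-1),\quad Y_{k+2}:(i-1,j),$$
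and one fixed spare element at all other attributes. A point is determined by its four neighbours, so these tuples are distinct. Put $\imath(t_{ij})=(i,j)$, map the remaining tuples injectively to spare elements, and read the $T_d$ off the tiling.

For $i+j\equiv k$ we have $t_{ij}[B_k]=t_{i+1,j+1}[B_k]$, which gives (1). Axioms (2) say that each point is above its lower neighbour and to the right of its left neighbour. Axioms (3) hold by the tiling conditions. ∎

A *local link* $\lambda^\ell_{V,W}[U]RN$ is defined like a link, with $\ell_{RN}$ in place of $\imath$. Local links occur only in the next theorem, which relies on the ranges of $\imath$ and $\ell_{RN}$ being allowed to overlap.

**Theorem 2.** *With links and local links, satisfiability is undecidable over every multitree with a binary member, even with one relation name and without cardinality constraints.*

*Proof.* Let $\tau(R)=\{V,W\}$, and take the axioms
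$$\lambda_{V,W}[V]R\sqsubseteq\lambda^\ell_{W,V}[W]R,\qquad\lambda_{V,W}[W]R\sqsubseteq\lambda^\ell_{W,V}[V]R,\qquad\odot R\sqsubseteq\textstyle\bigsqcup_dT_d .$$
Add $T_d\sqcap\exists[V]\sigma_{W:T_{d'}}\lambda^\ell_{V,W}[U]R\sqsubseteq\bot$ for $U=V$ and $(d,d')\notin\mathit{Hor}$, and for $U=W$ and $(d,d')\notin\mathit{Ver}$.

For $t\in R^{\mathcal I}$, put $r(\ell_R(t))=t[V]$ and $u(\ell_R(t))=t[W]$. By the first two axioms, $r$ and $u$ map $(\odot R)^{\mathcal I}$ into itself, and both $ur$ and $ru$ send $\ell_R(t)$ to $\imath(t)$. If $\odot R$ is satisfiable, we obtain a tiling as before.

Conversely, given a tiling, let $R$ consist of the tuples $t_{ij}=\langle V:(i+1,j),W:(i,j+1)\rangle$. Put $\ell_R(t_{ij})=(i,j)$ and $\imath(t_{ij})=(i+1,j+1)$, use spare elements for all other identifiers, and read the $T_d$ off the tiling. This satisfies all the axioms. ∎

## 6 Mapping Alternating Turing Machines to the Linear Fragment

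We next show that a chain of $h+1$ signatures can match two binary trees of depth $h$ leaf by leaf, with a prescribed shift.

Let $\mathcal M$ be an alternating Turing machine that starts in state $q_0$ at cell $0$ of a blank circular tape of $2^h$ cells, where $h\geq2$ is given in unary. Every configuration has two successors, numbered $c=0,1$. Deciding whether $\mathcal M$ accepts is 2ExpTime-hard [9], since an input word can be stored in the finite control.

We write configurations as words in which the scanned cell carries a state–symbol pair. Cell $j$ of successor $c$ is then a function $g_c$ of cells $j-1$, $j$ and $j+1$ of the current configuration.

Let $b,c\in\{0,1\}$ and $\delta\in\{-1,0,1\}$. Given $b$ and $\delta$, define $b'\in\{0,1\}$ and $\delta'\in\{-1,0,1\}$ by
$$b+\delta=2\delta'+b'.$$
For $0\le i\le h$, the signature $A_i$ consists of attributes $Z^0,Z^1$ and of attributes $M_l^\delta$ and $D_l^{c,b,\delta}$ for $0\le l\le i$. The chain $A_0\subset\dots\subset A_h$, a disjoint set $\{V,W\}$ and the singletons form a fork-free multitree.

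A configuration is represented by a binary tree whose nodes at level $i$ are tuples of signature $A_i$. Each node extends its parent. The attributes have the following purposes:

- $Z^c$ points to the root of successor $c$;
- $M_i^\delta$ points from node $j$ at level $i$ to node $j+\delta$ at level $i$ of the preceding configuration;
- the attributes $D$ carry this matching from one level to the next.

A node has a *kind* $\kappa\in\{0,1,\mathsf f,\mathsf r\}$. The nodes of a $c$-successor have kind $c$. In the initial configuration, the leftmost branch has kind $\mathsf f$ and the other nodes have kind $\mathsf r$. Accordingly, put $\mathsf f\cdot1=\mathsf r$, and $\kappa\cdot b=\kappa$ in all other cases.

We use names $R_i^{\kappa,b}$ of signature $A_i$. A star denotes the union over an index, and $R_i=R_i^{*,*}$. For $i<h$ and all $\kappa,b,c,\delta$, take

$$R_i^{\kappa,*}\sqsubseteq\exists[A_i]R_{i+1}^{\kappa\cdot b,\,b},\tag{4}$$

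$$\mathrm{inv}(R_0.Z^c,\;R_0^{c,*}.M_0^\delta),\tag{5}$$

$$\mathrm{inv}(R_{i+1}^{c,b}.M_i^{\delta'},\;R_i.D_i^{c,b,\delta}),\tag{6}$$

$$\mathrm{inv}(R_{i+1}^{*,b'}.D_i^{c,b,\delta},\;R_{i+1}.M_{i+1}^\delta).\tag{7}$$

Concept names $T_a$ record cell contents at the leaves, and names $Q_q$ record states at the roots:

$$\circledcirc R_h^{\mathsf f,*}\sqsubseteq T_{(q_0,\square)},\qquad\circledcirc R_h^{\mathsf r,*}\sqsubseteq T_\square,\tag{8}$$

$$\circledcirc\,\sigma_{M_h^{-1}:T_a}\sigma_{M_h^{0}:T_{a'}}\sigma_{M_h^{1}:T_{a''}}R_h^{c,*}\sqsubseteq T_{g_c(a,a',a'')},\tag{9}$$

$$\exists[M_0^0]\,\sigma_{M_h^0:T_{(q,a)}}R_h^{0,*}\sqsubseteq Q_q.\tag{10}$$

Finally, for accepting, existential and universal states $q$ respectively, take

$$Q_q\sqsubseteq \mathit{Acc},\qquad Q_q\sqcap\circledcirc\sigma_{Z^c:\mathit{Acc}}R_0\sqsubseteq \mathit{Acc},\qquad Q_q\sqcap\circledcirc\sigma_{Z^0:\mathit{Acc}}\sigma_{Z^1:\mathit{Acc}}R_0\sqsubseteq \mathit{Acc}.\tag{11}$$

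**Theorem 3.** *When a fork-free multitree is part of the input, satisfiability in $\mathcal{DLR}^\pm_\lambda$ is 2ExpTime-hard, even without cardinality constraints.*

*Proof.* The knowledge base has polynomial size. We show that $\circledcirc R_0^{\mathsf f,*}\sqcap\neg\mathit{Acc}$ is unsatisfiable iff $\mathcal M$ accepts. A word $v\in\{0,1\}^*$ names the configuration reached by the choices $v$. Node numbers at level $i$ are taken modulo $2^i$.

($\Leftarrow$) Suppose that $\mathcal M$ accepts. Take any model and any tuple $t_{\varepsilon,0,0}$ in $R_0^{\mathsf f,*}$. By (5), $t_{v,0,0}[Z^c]$ identifies a tuple $t_{vc,0,0}$ in $R_0^{c,*}$; this defines all the roots. By (4), each $t_{v,i,j}$ of kind $\kappa$ with $i<h$ has an extension in $R_{i+1}^{\kappa\cdot b,b}$. Choose one and call it $t_{v,i+1,2j+b}$. We claim that

$$t_{vc,i,j}[M_i^\delta]=\imath(t_{v,i,j+\delta}).\tag{12}$$

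For $i=0$ this is (5). For the inductive step, put
$$x=t_{vc,i+1,2j+b},\qquad s=t_{v,i,j+\delta'},\qquad y=t_{v,i+1,2(j+\delta')+b'}.$$
Since $x$ extends $t_{vc,i,j}$, the induction hypothesis gives $x[M_i^{\delta'}]=\imath(s)$. By (6) and the injectivity of $\imath$, we have $s[D_i^{c,b,\delta}]=\imath(x)$. The tuple $y$ extends $s$ and so has the same value there. By (7), $x[M_{i+1}^\delta]=\imath(y)$. This proves (12), because $2(j+\delta')+b'=2j+b+\delta$.

By (8), (9), (12) and induction on $|v|$, the element $\imath(t_{v,h,j})$ is in $T_a$ whenever cell $j$ of $v$ contains $a$. Applying (10) to the leaves of $v0$ puts $\imath(t_{v,0,0})$ into $Q_q$, where $q$ is the state of $v$. Induction on the definition of acceptance, using (11), now puts $\imath(t_{\varepsilon,0,0})$ into $\mathit{Acc}$.

($\Rightarrow$) Suppose that $\mathcal M$ does not accept. The domain consists of the triples $(v,i,j)$ and infinitely many spare elements. Let $v^-$ be $v$ without its last letter, with $\varepsilon^-=\varepsilon$. The tuple $t_{v,i,j}$ extends $t_{v,i-1,\lfloor j/2\rfloor}$ if $i>0$, and has the values
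$$Z^c:(vc,0,0),\qquad M_i^\delta:(v^-,i,j+\delta),\qquad D_i^{c,b,\delta}:(vc,\,i+1,\,2(j-\delta')+b).$$
The attributes $D_h^{c,b,\delta}$ receive a spare value instead.

The signature determines $i$, the value at $Z^0$ determines $v$, and the value at $M_i^0$ determines $j$. We may therefore put $\imath(t_{v,i,j})=(v,i,j)$. Put $t_{v,i,j}$ into $R_i^{\kappa,\,j\bmod2}$, where $\kappa$ is its kind. Axioms (4)–(7) hold by substitution.

Interpret $T_a$ by the leaves whose cell contains $a$, $Q_q$ by the roots of configurations in state $q$, and $\mathit{Acc}$ by the roots of accepting configurations. Then (8)–(11) hold, and $(\varepsilon,0,0)$ is not in $\mathit{Acc}$. ∎

## 7 Mapping the Linear Fragment to Tree Automata

We now prove that Theorems 1 and 3 are sharp. Fix a normal linear knowledge base. Let $N$ be its size, including $\mathscr T$, and let $n$ be its maximum arity. We show that a partial model can be unravelled into one of treewidth $N^{O(n^2)}$.

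**The graph of a partial model.** Let $x=\imath(t)$, where $t$ is active and has signature $A$. For a member $B\subseteq A$ of $\mathscr T$, write $x\cdot B$ for $\imath(t[B])$ if $|B|\ge2$, and for $t[U]$ if $B=\{U\}$. If $A$ has a principal child $B$, put $p(x)=x\cdot B$ and call $x$ an *extension* of $p(x)$. Define
$$\mathrm{val}(x)=\{x\cdot B\mid B\text{ is a non-principal child of }A\}\cup\mathrm{val}(p(x)),$$
where $\mathrm{val}(p(x))$ is empty if $p(x)$ is undefined. If $x$ identifies no active tuple, then $p(x)$ is undefined and $\mathrm{val}(x)=\emptyset$. Always $|\mathrm{val}(x)|\le n$.

The map $p$ partitions $\Delta$ into rooted trees of height less than $n$, called *clusters*. Write $K(x)$ for the cluster of $x$, and $K_x$ for the subtree rooted at $x$.

The directed multigraph $\Gamma$ on $\Delta$ has three kinds of edges:

- a *tree edge* $x\to p(x)$ whenever $p(x)$ is defined;
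- a *pointer* $x\to u$ for each $u\in\mathrm{val}(x)\setminus\mathrm{val}(p(x))$;
- an edge $\imath(t)\to\ell_{RN}(t)$ for each $RN$ and each $t\in RN^{\mathcal I}$.

Walks and connectivity ignore directions unless stated otherwise. For $u\in\mathrm{val}(x)$, the walk $w(x,u)$ follows $p$ from $x$ as long as $u$ remains in $\mathrm{val}$, and then takes the pointer to $u$.

A *pair* is the identifier $e$ of an active binary tuple, and its *entries* are the two values of that tuple, possibly equal. Every pair is the root of its cluster. A *cell* is a triple $(e,z,a)$ such that $e$ is a pair with entries $z$ and $a$, in either order, and $a\in\mathrm{val}(z)$. Its *boundary* is the closed walk
$$w(e,z)\,w(z,a)\,w(e,a)^{-1}.$$
A partial model is *unravelled* if every closed walk in $\Gamma$ is a finite sum of boundaries, when edges are counted modulo 2.

**Lemma 1.** *If there is a countable partial model, there is a countable unravelled one.*

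*Proof.* Attach a disc to $\Gamma$ along every boundary, and take the universal cover of each component [12, §1.3]. Let $\pi:\Gamma'\to\Gamma$ be the resulting covering of graphs. Then $\Gamma'$ is countable and boundaries lift to closed walks. Every closed walk of $\Gamma'$ is a sum of lifted boundaries modulo 2, because the cover is simply connected. Lifting a walk from $x$ to $y$ gives a bijection $\pi^{-1}(x)\to\pi^{-1}(y)$.

Let $x=\imath(t)$, with $t$ of signature $A$. We fix a walk from $x$ to $x\cdot B$ for each member $B\subseteq A$. For the principal child it is the tree edge, and for any other child it is $w(x,x\cdot B)$. In general, concatenate these walks along the unique path from $A$ to $B$.

For $x'\in\pi^{-1}(x)$, let $x'\cdot B$ be the end of the lifted walk, and put $t_{x'}[U]=x'\cdot\{U\}$. Call $t_{x'}$ a *lift* of $t$. The map $x'\mapsto x'\cdot B$ is a bijection of fibres, and uniqueness of paths gives $t_{x'}[B]=t_{x'\cdot B}$ for $|B|\geq2$. The tuple $t_{x'}$ determines $t$ through $\pi$, and then determines $x'$ through these bijections.

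Define $\mathcal J$ on the vertices of $\Gamma'$. Each name denotes the set of all lifts of its former members. Put $\imath(t_{x'})=x'$, and define $\ell_{RN}$ by the lifted edges. These maps are injective, and their ranges are the preimages of the former ranges, so none is onto.

Inclusions between names are preserved, as are definitions by Boolean constructors, selection and objectification. So are definitions by $\exists^{\ge q}$: a tuple with projection $r$ has exactly one lift that projects onto a given lift of $r$.

Consider a definition $L\equiv\lambda_{V,W}[U]R$. For $t\in R^{\mathcal I}$, put $z=\imath(t)$, $a=t[U]$ and $e=\imath(\langle V:z,W:a\rangle)$. All steps of the path from $\tau(R)$ to $\{U\}$ except the last are principal. Hence $a\in\mathrm{val}(z)$, the walk fixed for $z\cdot\{U\}$ is $w(z,a)$, and $(e,z,a)$ is a cell. Its boundary lifts to closed walks, so
$$(e'\cdot\{V\})\cdot\{U\}=e'\cdot\{W\}\qquad\text{for all }e'\in\pi^{-1}(e).$$
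As $e'$ varies, $e'\cdot\{V\}$ ranges over $\pi^{-1}(z)$. The lifts of the link tuple of $t$ are thus exactly the link tuples of the lifts of $t$. So $\mathcal J$ is a partial model.

Finally, by induction on arity, $\mathrm{val}(x')$ consists of the ends of the lifts at $x'$ of the walks $w(x,u)$, one over each $u\in\mathrm{val}(x)$. Hence the graph of $\mathcal J$ is $\Gamma'$, and lifted boundaries are boundaries of cells of $\mathcal J$. ∎

Fix a countable unravelled partial model, and let $G$ be obtained from $\Gamma$ by contracting all tree edges. The next proof uses the fact that each cluster contains at most one pair.

**Lemma 2.** *Every finite subgraph of $G$ has treewidth at most 4.*

*Proof.* Consider the pairs $e$ that have a cell. If $e$ has entries $z$ and $a$, put $\theta(e)=(K(e),K(z),K(a))$, and let $E(e)$ be the set of pointers on the boundaries of its cells. In $G$, each edge of $E(e)$ joins the clusters at two different positions of $\theta(e)$.

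Call $e$ and $e'$ *adjacent* if $E(e)\cap E(e')\ne\emptyset$. A *block* is the union of the sets $E(e)$ over a connected component of this relation. Distinct blocks are disjoint.

A cycle of $G$ is the image of a closed walk of $\Gamma$, so it is a sum of images of boundaries. Its intersection with a block is again such a sum, and therefore has even degree at every vertex. This intersection must be empty or the whole cycle. Thus every cycle lies in one block. So does every 2-connected simple subgraph, since any two of its edges lie on a common cycle.

The treewidth of a finite graph is at most the maximum of 1 and the treewidths of its 2-connected simple subgraphs. It therefore suffices to treat $E(e_1)\cup\dots\cup E(e_r)$, where the $e_i$ are distinct and each $e_i$ with $i>1$ is adjacent to some $e_{j(i)}$ with $j(i)<i$.

Two positions of $\theta(e_i)$ hold clusters that occur in $\theta(e_{j(i)})$. Call the cluster at the remaining position the *apex* of $e_i$, and call it *old* if it occurs in an earlier triple. If $d$ indices have an old apex, at most $3+(r-1-d)$ clusters occur altogether. But the $r$ clusters $K(e_i)$ are distinct, because their roots are. Hence $d\le2$.

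Use the triples as bags, attach bag $i$ to bag $j(i)$, and add the old apexes to all bags. Any other cluster in bag $i$ either occurs there for the first time or occurs in bag $j(i)$. This is a tree decomposition with bags of size at most 5. ∎

Clusters may be infinite, so Lemma 2 does not yet bound the treewidth of $\Gamma$. Put $\bar s=\{s\}\cup\mathrm{val}(s)$. An extension $x$ of $s$ is *ordinary* if no component of $\Gamma-\bar s$ meets both $K_x$ and $K(x)\setminus K_x$.

**Lemma 3.** *Every element $s$ has at most $\mu=2n(1+nN^2)$ extensions that are not ordinary.*

*Proof.* For $u\in\mathrm{val}(s)$, define a partial map $f_u$ on $\{y\mid u\in\mathrm{val}(y)\}$ by
$$f_u(y)=p(y)\ \text{ if }u\in\mathrm{val}(p(y)),\qquad f_u(e)=z\ \text{ if }(e,z,u)\text{ is a cell}.$$
The two cases exclude each other because pairs are roots, and $z$ is determined by $e$ and $u$. The *orbit* of $y$ is the sequence $y,f_u(y),f_u^2(y),\dots$, as far as it is defined.

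Call an extension of $s$ *bad* if, for some $u\in\mathrm{val}(s)$, it lies on the $f_u$-orbit of $s$ or of a pair $e$ that has a cell $(e,u,a)$. For fixed $u$ there are at most $nN^2$ such pairs, since $a\in\mathrm{val}(u)$ and $e$ is determined by $u$, $a$ and their two attributes. Every extension of $s$ is mapped to $s$ by $f_u$. An orbit is a path, possibly ending in a cycle, so it contains at most two such points. Hence at most $\mu$ extensions are bad.

Let $x$ be an extension that is not bad. We show that it is ordinary. Put $\chi_u(y)=1$ if $u\in\mathrm{val}(s)\cap\mathrm{val}(y)$ and $x$ lies on the $f_u$-orbit of $y$, and put $\chi_u(y)=0$ otherwise. Let $F$ consist of the tree edge $x\to s$ and all pointers $y\to u$ with $\chi_u(y)=1$.

We claim that $w(z,a)$ contains $\chi_a(z)$ edges of $F$, modulo 2. If $a\notin\mathrm{val}(s)$, the walk contains no edge of $F$, and $\chi_a(z)=0$. If $a\in\mathrm{val}(s)$, its tree edges are steps of $f_a$. The value of $\chi_a$ is unchanged along such a step, except at $x\to s$, where it drops from 1 to 0 because $x$ is not bad. The final pointer is in $F$ iff $\chi_a$ is 1 at its source. This proves the claim.

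The boundary of a cell $(e,z,a)$ therefore contains
$$\chi_z(e)+\chi_a(z)+\chi_a(e)$$
edges of $F$, modulo 2. The first term is 0 because $x$ is not bad. The other two are equal: they both vanish if $a\notin\mathrm{val}(s)$, and otherwise $f_a(e)=z$ and $e\ne x$. So every boundary meets $F$ an even number of times. Since the model is unravelled, so does every closed walk.

We can thus colour $\Delta$ with two colours so that exactly the edges of $F$ join different colours. Every edge of $F$ ends in $\bar s$, so each component of $\Gamma-\bar s$ has a single colour. The only tree edge in $F$ is $x\to s$, so $K_x$ and $K(x)\setminus K_x$ have opposite colours. ∎

We use two facts about treewidth. First, a finite graph $H$ of treewidth at least $k$ has a *haven* [15]. This is a map $\beta$ that assigns to each set $X$ of at most $k$ vertices a component $\beta(X)$ of $H-X$, so that any two values intersect or are joined by an edge. In particular, $X\subseteq Y$ implies $\beta(Y)\subseteq\beta(X)$. Second, a graph has treewidth at most $k$ if all its finite subgraphs do [13].

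**Lemma 4.** *The treewidth of $\Gamma$ is less than $5m$, where $m=(n+1)((\mu+1)^n+1)$.*

*Proof.* Otherwise some finite subgraph $H$ has a haven $\beta$ on sets of size at most $5m$. Extend $\beta$ to subsets of $\Delta$ of that size by intersecting them with $H$. We first find, for each cluster $K$, a set $X_K$ with $|X_K|\le m$ and $\beta(X_K)\cap K=\emptyset$.

Choose an ordinary $x\in K$ of greatest depth such that $\beta(\overline{p(x)})$ meets $K_x$. If there is none, let $x$ be the root. Let $S$ be the least set containing $x$ and closed under non-ordinary extensions. By Lemma 3, $|S|\le(\mu+1)^n$. Put
$$X_K=\overline{p(x)}\cup\bigcup_{y\in S}\bar y,$$
omitting the first term if $x$ is the root.

The set $\beta(X_K)$ avoids $S$. It also avoids $K\setminus K_x$: either that set is empty, or $x$ is ordinary and $\beta(X_K)\subseteq\beta(\overline{p(x)})$. Every remaining vertex of $K$ lies in some $K_y$ with $y$ ordinary and $p(y)\in S$. If $\beta(X_K)$ met $K_y$, so would $\beta(\overline{p(y)})$, contrary to the choice of $x$. Hence $\beta(X_K)\cap K=\emptyset$.

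By Lemma 2, the image of $H$ in $G$ has a tree decomposition with bags of at most five clusters. For each $X$, the bags meeting the image of $\beta(X)$ form a subtree. Any two of these subtrees intersect, so by the Helly property one bag $Z$ belongs to all of them. But $\beta(\bigcup_{K\in Z}X_K)$ avoids every cluster in $Z$, a contradiction. ∎

**Theorem 4.** *Satisfiability for linear $\mathcal{DLR}^\pm_\lambda$ knowledge bases of size $N$ and maximum arity $n$ is decidable in time $2^{N^{O(n^3)}}$.*

*Proof.* View a partial model as a relational structure. Its predicates are the names, the graphs $I_A(t,z)$ of $\imath$ on each signature $A$, and the graphs of the $\ell_{RN}$. Their arities are at most $n+1$.

*Width.* By Proposition 1 and Lemma 1, we may work with a countable unravelled partial model. The elements of any true atom are reachable in $\Gamma$ from a single vertex by directed walks of length at most $n^2$, and $\Gamma$ has out-degree at most $2N$. Take the decomposition of Lemma 4, and add to each bag everything so reachable from it. The vertices from which a given element is so reachable form a connected set. We therefore obtain a tree decomposition of the relational structure, with bags of size at most
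$$k=5m(2N+1)^{n^2}=N^{O(n^2)}.$$

*Axioms.* After naming the ranges of the injections by unary predicates, partial models are defined by polynomially many sentences
$$\forall\vec x\,\big(\varphi(\vec x)\to\exists^{\bowtie q}\vec y\;\psi(\vec x,\vec y)\big),\qquad{\bowtie}\in\{\le,\ge\}.\tag{13}$$
Each has at most $n+1$ variables, and either list of variables may be empty. Each of $\varphi$ and $\psi$ is quantifier-free, and either has at most one variable or has an atomic conjunct containing all its variables.

For instance, $P\equiv\exists^{\ge q}[B]R$ becomes
$$P(\vec x)\to\exists^{\ge q}\vec y\,R(\vec x,\vec y),\qquad \mathit{Act}_B(\vec x)\wedge\neg P(\vec x)\to\exists^{\le q-1}\vec y\,R(\vec x,\vec y).$$
With $U$ written first and $A=\tau(R)$, the definition $L\equiv\lambda_{V,W}[U]R$ becomes
$$L(z,a)\to\exists\vec y\,\big(I_A(a,\vec y,z)\wedge R(a,\vec y)\big),\qquad I_A(a,\vec y,z)\wedge R(a,\vec y)\to L(z,a).$$
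When $\vec y$ is empty in (13), the premise can be repeated in the conclusion to supply the required atom. This covers the last sentence, as well as inclusions, selections and Boolean definitions.

Objectification is a unary projection of the graph of an injection, restricted to the tuples of a name. Totality, functionality and injectivity of these graphs are counting conditions, together with disjointness of the ranges of the $I_A$. Non-surjectivity and the nonemptiness of $C$ use an empty $\vec x$.

*Automaton.* Code a structure with bags of size at most $k$ by an infinite binary tree. Each node carries a structure on at most $k$ out of $2k$ names. Adjacent nodes agree on shared names, which denote the same elements.

For each sentence (13) and each tuple $\vec a$ satisfying $\varphi$, select $q$ witnesses $\vec b$ if $\bowtie$ is $\ge$, and all witnesses otherwise. Charge each to the topmost node containing $\vec a\vec b$. Every node containing $\vec a$ records the selected witnesses charged to it. It also carries a counter, at most $q$, for those charged to it or to its descendants. We require:

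1. Recorded witnesses satisfy $\psi$ and are charged to the correct node. For $\le$, all witnesses are recorded.
2. Each counter equals the number of witnesses recorded at its node plus the counters at the children that contain $\vec a$.
3. For $\ge$, the counter at the topmost node containing $\vec a$ equals $q$.
4. No counter stays positive along an infinite downward path.

Such an annotation exists iff (13) holds. The selection above provides one. Conversely, conditions 1 and 2 enforce the upper bounds. For the lower bounds, condition 4 and König's lemma show that each counter is positive on a finite subtree only, so $q$ distinct witnesses are recorded.

A node label has $\mathrm{poly}(N,k^{n+1})$ bits. Conditions 1–3 involve only a node and its neighbours. Condition 4 is checked by the breakpoint construction [14]. The automaton watches a set of positive counters and drops each when it becomes zero or its tuple leaves the bag. When the set is empty, it visits an accepting state and refills the set.

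This gives a Büchi tree automaton of size $2^{\mathrm{poly}(N,k^{n+1})}=2^{N^{O(n^3)}}$, which is nonempty iff a countable partial model exists. Emptiness is decidable in time polynomial in the size of the automaton [16]. ∎

One binary relation suffices to express $\mathcal{ALC}$ with one role and general TBoxes, which is ExpTime-hard [4]. Together with Theorems 1, 3 and 4, this gives the classification.

**Corollary.** *Consider satisfiability in $\mathcal{DLR}^\pm_\lambda$, with links for global objectification only.*

1. *Over a fixed multitree with a binary member, it is undecidable if the multitree has a fork, and ExpTime-complete otherwise.*
2. *For linear knowledge bases, and already for knowledge bases over arbitrary fork-free multitrees, it is 2ExpTime-complete.*
3. *For linear knowledge bases of arity at most $n$, it is ExpTime-complete for every fixed $n\ge2$.*
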